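# Asymptotically Exact PAC-Bayes Bounds for Bayesian Kernel Classifiers under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a PAC-Bayes bound with a learnt prior can converge to the true error of a kernel classifier, even one that interpolates noisy labels. The result concerns the Gibbs classifier of a Bayesian model with log-concave latent scores, such as a Gaussian process classifier, trained on all $m$ examples. It assumes that the labels are noisy, for instance that each label has probability at least $\rho>0$ at every input. The model may be wrong, and nothing depends on the dimension or the hyperparameters. For fixed $\rho$, we prove that the true error of a classifier drawn from the posterior is within $O((\ln m/m)^{1/6})$ of the leave-one-out estimate in root mean square. The bound attains the same order in probability once it is combined over all subsets of a suitable size on which the prior could be learnt. With a subset fixed in advance, it can stay loose by a constant.

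## 1 Introduction

Kernel classifiers can fit noisy labels perfectly and still predict well. Bounds based on a norm do not account for this, because the relevant complexity is then at least proportional to the sample size [4].

PAC-Bayes bounds were applied early to version spaces [13] and Gaussian process classifiers [17]. Ambroladze, Parrado-Hernández and Shawe-Taylor [1] tightened them for the Support Vector Machine (SVM) by learning the prior on part of the sample, an idea developed further in [7, 21]. Their goal was a bound that predicts the error and selects models as well as cross-validation. They left open how much of the sample the prior should receive, and which datasets separate the two methods. They also observed that the accuracy of cross-validation is itself hard to guarantee.

Existing guarantees for leave-one-out use a small VC dimension [10], strong regularisation [5], a fixed parametric model [20], or a special input distribution such as the Gaussian [3]. The sharp SVM margin bound of [9] is an upper bound in terms of the norm. The theory of Campi and Garatti [6, 8] is two-sided and dimension-free, but for the SVM it determines the probability of a margin violation rather than that of an error. For general overparameterised learners, uniformly tight bounds do not exist [14].

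This paper shows that Bayesian kernel classifiers do admit such bounds when the labels are noisy. Suppose the latent scores are log-concave in the sense of Section 2, and each label has conditional probability at least $\rho$. Put $\varepsilon=\rho^{-7/6}(\ln m/m)^{1/6}$. Uniformly over all such models and distributions:

1. The true errors of the classifiers in the posterior concentrate within $O(\varepsilon)$ of one number, the leave-one-out estimate (Theorem 4.3).
2. The learnt-prior bound, combined over all splits of a suitable size, exceeds the true Gibbs error by $O(\varepsilon)$ in probability (Theorem 4.4).
3. Leave-one-out estimates every Lipschitz score of the predictive probabilities to the same order (Theorem 4.5).

As far as we know, these are the first such results that allow any dimension, a wrong model and interpolation. Theisen, Klusowski and Mahoney [19] observed the concentration of test errors among interpolating classifiers and analysed it in a simplified model. The principle that log-concavity forces concentration comes from the work of Shcherbina and Tirozzi on perceptrons with random inputs [18]; see also [2]. Our geometric argument needs no randomness in the inputs. We show that most facets of a version space resemble its interior. Two labellings that differ in one place share a facet, so their posteriors resemble each other, and label noise makes both labellings likely.

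Section 2 recalls the learnt-prior bound and states our assumptions. Section 3 treats the choice of the split. Section 4 proves tightness and its consequences for model selection, and Section 5 discusses what remains open.

## 2 PAC-Bayes Bound

Let $S=(z_1,\dots,z_m)$ consist of independent examples $z=(x,y)$ from a distribution $D$, with $y\in\{-1,1\}$ and $m\ge 8$. The prior $P$ is the law of a jointly measurable random function $f$. The classifier $f$ labels $x$ by $\mathrm{sign}(f(x)+\xi)$, where $\xi$ is a noise variable drawn afresh for each query. We allow $\xi=0$. Write

$$p_f(z)=\Pr_\xi\big(y(f(x)+\xi)>0\big),\qquad a(f)=\mathbb E_{z\sim D}\,p_f(z),\qquad Z(S)=\mathbb E_{f\sim P}\prod_{i}p_f(z_i).$$

Thus $1-a(f)$ is the true error of $f$. We assume $Z(S)>0$ almost surely. The posterior $Q^S$ has density $\prod_i p_f(z_i)/Z(S)$ with respect to $P$. For $\xi=0$ it is the prior restricted to the classifiers with no training error.

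**Definition (True and leave-one-out errors)** Let $q_S(z)=\mathbb E_{f\sim Q^S}\,p_f(z)$ and $u_i=q_{S\setminus z_i}(z_i)=Z(S)/Z(S\setminus z_i)$. The true and leave-one-out errors of the Gibbs classifier are

$$Q_D=1-\mathbb E_{f\sim Q^S}\,a(f),\qquad \hat Q_{\rm loo}=1-\frac1m\sum_{i=1}^m u_i .$$

Following [1], fix a subset $R$ of $m-k$ examples, learn the prior $Q^R$, and evaluate the PAC-Bayes bound on the remaining $k$. For $\xi=0$ the empirical error vanishes and $KL(Q^S\|Q^R)=\ln\big(Z(R)/Z(S)\big)$. In its version space form [13], the bound states that with probability at least $1-\delta$,

$$Q_D\le B^R:=1-\Big(\delta\,\frac{Z(S)}{Z(R)}\Big)^{1/k}.\tag{1}$$

The same formula holds for general $\xi$.

Our tightness results use one assumption on the model and one on the data.

**Definition (Log-concave model)** The model is log-concave if, for every $n$ and almost all inputs $x_1,\dots,x_n$, the vector $(f(x_i)+\xi_i)_{i\le n}$ with $f\sim P$ has a log-concave density that is positive on all of $\mathbb R^n$.

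Examples are:

- probit and logistic Gaussian process classifiers, with any kernel and any noise scale;
- interpolating Gaussian process classifiers ($\xi=0$) with a strictly positive definite kernel, such as an RBF kernel of any width, when the input distribution has no atoms;
- probit and logistic regression with any features and any log-concave prior.

**Definition (Noise level)** Let $\omega(x)=\min_y D(y\mid x)$ and let $L^*=\mathbb E\,\omega(x)$ be the Bayes error. When $L^*>0$, put

$$\kappa_m=\inf_{0<\rho\le 1/2}\Big\{\Pr\big(\omega(x)<\rho\big)+\Big(\frac{\ln m}{\rho m}\Big)^{1/3}\Big\},\qquad \varepsilon_m=\frac{\sqrt{\kappa_m}}{L^*}.$$

These quantities do not involve the model. If $\omega\ge\rho$, then $\varepsilon_m\le\rho^{-7/6}(\ln m/m)^{1/6}$. More generally, $\varepsilon_m\to0$ whenever $\omega(x)>0$ almost surely. Throughout, $K$ denotes a universal constant whose value may change from line to line.

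## 3 Choosing the split for the PAC-Bayes Bound

Tuning the size of $R$ does not in general make (1) tight.

**Proposition 3.1 (Fixed splits)** *Let $h=-\mathbb E\ln D(y\mid x)$. For fixed $D$, any models, and any splits fixed in advance with $k\to\infty$, we have $B^R\ge 1-e^{-h}-o(1)$ in probability.*

**Proof** Given $R$ and all inputs, $Z(S)/Z(R)$ sums to at most one over the labellings of $S\setminus R$. Its ratio to $\prod_{S\setminus R}D(y_i\mid x_i)$ therefore has mean at most one, and exceeds $k$ with probability at most $1/k$. The law of large numbers for $\ln D(y_i\mid x_i)$ completes the proof. ∎

For example, let $f$ be a constant standard normal, let $\xi$ be standard normal, and let $D(-1\mid x)=0.1$. Then $Q_D\to0.18$, while $1-e^{-h}>0.277$. For fixed $k$ the bound has a non-degenerate random limit, so it is not tight either. The same entropy term appears in description length bounds [15].

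The remedy is to combine all the splits. For $1\le k<m$ define

$$W_k(S)=\binom mk^{-1}\sum_{R\subset S,\ |R|=m-k}\frac{Z(S)}{Z(R)},\qquad B_k=1-(\delta W_k)^{1/k}.$$

For $\xi=0$, the quantity $-\ln W_k$ is a soft minimum of $KL(Q^S\|Q^R)$ over all the learnt priors. Note that $W_1=1-\hat Q_{\rm loo}$.

Let $\Pi_n$ be the joint law of a sample $S$ of size $n$ and $f\sim Q^S$. Let $\Gamma$ be the Markov kernel that keeps $f$, draws an example from $p_f(z)D(dz)/a(f)$, and inserts it into $S$ at a uniformly random position. This is well defined because $a(f)>0$ almost surely under $\Pi_n$ for $n\ge1$.

**Lemma 3.2** *For $1\le k<n$, the law $\Pi_{n-k}\Gamma^k$ has density $W_k(S)/a(f)^k$ with respect to $\Pi_n$.*

**Proof** Condition on the positions of the inserted examples, and let $R$ be the others. With respect to $D^n\otimes P$, the resulting law has density $\prod_{i\le n}p_f(z_i)/\big(Z(R)a(f)^k\big)$. The density of $\Pi_n$ is $\prod_{i\le n}p_f(z_i)/Z(S)$. Divide, and average over the positions. ∎

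**Corollary 3.3 (Bound for all splits)** *For every model, every $D$ and every $1\le k<m$, we have $\Pr(Q_D\le B_k)\ge1-\delta$.*

**Proof** By Jensen's inequality and Lemma 3.2, $\mathbb E\big[W_k(1-Q_D)^{-k}\big]\le\mathbb E\big[W_k\,a(f)^{-k}\big]=1$. Apply Markov's inequality. ∎

Corollary 3.3 needs neither log-concavity nor noise, and we claim little novelty for it. It is a mixture form of the bound for several priors in [1], and is close to the sample-compression bounds of [12] and the identities behind [6]. Our contribution is the proof that it is tight.

## 4 Tightness and model selection

We use Prékopa's theorem [16]: integrating a log-concave function over some of its variables gives a log-concave function.

### 4.1 Most facets resemble the interior

Let $g(t,v)$ be an integrable log-concave function on $\mathbb R^n\times\mathbb R$. Suppose it is positive on $\mathbb R^n\times\Omega$ and zero elsewhere, for some open interval $\Omega$, possibly unbounded. Under the probability law proportional to $g$, define:

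- $\mu$, the law conditional on $t_1,\dots,t_n>0$;
- $e_i$, the probability of $t_i<0$ given $t_l>0$ for all $l\ne i$;
- $\varphi_i$, the law of $v$ on facet $i$, that is, given $t_i=0$ and $t_l>0$ for all $l\neq i$.

For a half-line $H$, write $\mu(H)=\mu(v\in H)$.

**Lemma 4.1 (Facets)** *For every half-line $H$ and all $\alpha,\eta\in(0,1)$,*

$$\#\{i:\ e_i\ge\alpha,\ \varphi_i(H)<\mu(H)-\eta\}\ \le\ K\,\frac{(\mu(H^c)+\eta)\ln(36/\alpha)}{\alpha\eta^3}.$$

The right-hand side does not depend on $n$.

**Proof** By reflection, take $H=\{v>\theta_*\}$. We may assume $\mu(H)>\eta$. Normalise $g$ to have mass one on $\{t_1,\dots,t_n>0\}$. Let $G_i(x,\theta)$ be the integral of $g$ over the slice $\{t_i=x,\ t_l>0\ (l\ne i),\ v>\theta\}$, and let $G_i(x)=G_i(x,-\infty)$. Both functions are log-concave, and $G_i(x)$ is positive and continuous on $\mathbb R$. Rescale each coordinate so that $G_i(0)=1$. This preserves $e_i$ and $\varphi_i$, and gives $\varphi_i(H)=G_i(0,\theta_*)$. Set

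$$s=\frac{\alpha\eta}{40\ln(36/\alpha)},\qquad \bar s=1-e^{-s}.$$

*Step 1: thin slabs along the facets.* The function $b\mapsto\ln\int_{\{t_l>b_l\ \forall l\}}g$ is concave. At $b=0$ it vanishes and all its partial derivatives equal $-1$. It is therefore at most $-\sum_l b_l$. In particular, for every set $A$ of indices,

$$\mu(t_i>s\ \text{for all } i\in A)\le e^{-s|A|}.\tag{2}$$

Choose $\theta>\theta_*$ with $\pi:=\mu(v>\theta)=\mu(H)-\eta/4$, and let $\lambda=\eta/(4\pi)<1/3$. Define

$$\mathcal B=\{i:\ \mu(t_i\le s\mid v>\theta)\le(1-\lambda)\bar s\},\qquad N=\#\{i\in\mathcal B:\ t_i\le s\}.$$

Expand $(1-\lambda)^N=\prod_{i\in\mathcal B}(1-\lambda+\lambda\mathbf 1\{t_i>s\})$ and apply (2) to each term. This gives

$$\mathbb E_\mu(1-\lambda)^N\le(1-\lambda\bar s)^{|\mathcal B|}\le e^{-\lambda\bar s|\mathcal B|}.$$

Jensen's inequality on the event $\{v>\theta\}$ gives $\mathbb E_\mu(1-\lambda)^N\ge\pi(1-\lambda)^{(1-\lambda)\bar s|\mathcal B|}$. Since $\lambda+(1-\lambda)\ln(1-\lambda)\ge\lambda^2/2$ and $\pi^2\ln(1/\pi)\le1-\pi$,

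$$|\mathcal B|\le\frac{2\ln(1/\pi)}{\bar s\lambda^2}\le\frac{32(1-\pi)}{\bar s\eta^2}.$$

This is within the claimed bound. It remains to show that $\varphi_i(H)\ge\mu(H)-\eta$ whenever $i\notin\mathcal B$ and $e_i\ge\alpha$. Fix such an $i$. Then $\int_0^sG_i(x,\theta)\,dx>\bar s\,(\mu(H)-\eta/2)$, so some $x_1\in(0,s)$ satisfies

$$G_i(x_1,\theta)\ge c:=\mu(H)-\eta/2-s>0.\tag{3}$$

*Step 2: a point beyond the facet.* Since $G_i(0)=\int_0^\infty G_i=1$, every supergradient of $\ln G_i$ at $0$ is at least $-1$. Hence $G_i(-x)\le e^x$ for $x\ge0$, and $\int_{-\alpha/3}^0G_i\le\alpha/2$.

If $G_i(-\alpha/3)\le1/2$, log-concavity would give $G_i(-x)\le2^{-3x/\alpha}$ for $x\ge\alpha/3$. We would then have $\int_{-\infty}^0G_i\le\alpha/2+\alpha/4$, whereas this integral equals $e_i/(1-e_i)\ge\alpha$. So $G_i>1/2$ on $[-\alpha/3,0]$.

Let $F(r)$ be the mass of $g$ on $\{t_i>-\alpha/3,\ t_l>0\ (l\ne i),\ v\le r\}$. It is continuous, log-concave and at most $3/2$. Choose $\theta_0$ with $F(\theta_0)=\alpha/24$. As $\int_{-\alpha/3}^{-\alpha/6}G_i\ge\alpha/12$, some $x_0\in[-\alpha/3,-\alpha/6]$ satisfies

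$$G_i(x_0,\theta_0)\ge1/4.\tag{4}$$

*Step 3: interpolation.* Let $\tau=x_1/(x_1-x_0)\le6s/\alpha$ and $\theta'=(1-\tau)\theta+\tau\theta_0$. By (3), (4) and log-concavity,

$$G_i(0,\theta')\ge c^{1-\tau}4^{-\tau}\ge c-2\tau\ge\mu(H)-\eta.$$

It suffices to check that $\theta'\ge\theta_*$. This is clear if $\theta_0\ge\theta$. Otherwise log-concavity gives $F(\theta')\ge F(\theta)(\alpha/36)^\tau$, and so

$$\mu(\theta'<v\le\theta)\le F(\theta)-F(\theta')\le\tfrac32\tau\ln\tfrac{36}{\alpha}<\tfrac\eta4=\mu(\theta_*<v\le\theta).$$

Hence $\theta'>\theta_*$. ∎

### 4.2 Two examples barely interact

Take independent examples $z_1,\dots,z_n,z'$ from $D$. Given these, draw $f\sim P$ and set $t_l=y_l(f(x_l)+\xi_l)$ and $v=y'(f(x')+\xi')$. Let $\nu_i$ be the law of $(t,v)$ conditional on $t_l>0$ for all $l\ne i$. Write $I_i=\{t_i>0\}$ and $J=\{v>0\}$.

**Lemma 4.2 (Pairs)** *For a log-concave model, $L^*>0$ and $m/4\le n\le m$,*

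$$\mathbb E\Big[\max\{\nu_n(I_n),\nu_n(I_n\mid J)\}\cdot\big|\nu_n(J\mid I_n)-\nu_n(J)\big|\Big]\le K\kappa_m .$$

**Proof** Dropping the index from $\nu_i$ and $I_i$, define

$$\Delta_i=\nu(I\mid J)\big(\nu(J\mid I)-\nu(J)\big)=\nu(I\mid J)\cdot\nu(I^c)\cdot\big(\nu(J\mid I)-\nu(J\mid I^c)\big).\tag{5}$$

If $I_n$ and $J$ are nonnegatively correlated, the quantity in the lemma equals $\Delta_n$. Otherwise $\nu(I\mid J)\le\nu(I)\le\nu(I\mid J^c)$, and it is at most the value of $\Delta_n$ with $y'$ reversed. So it suffices to prove $\mathbb E(\Delta_n)_+\le K\kappa_m$ for each fixed value of $y'$.

Condition on all the inputs. The entries of $y=(y_1,\dots,y_n)$ are then independent. Let $\mu_y$ be the law conditional on all $n$ constraints, and let $y^i$ be $y$ with entry $i$ reversed. The law of $v$ under $\mu_y$ is its law under $\nu(\cdot\mid I)$, and under $\mu_{y^i}$ it is its law under $\nu(\cdot\mid I^c)$. The facet law $\varphi_i$ is the same for $y$ and $y^i$.

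*Step 1: exceptional indices.* Fix $\epsilon\in(0,1)$ and $d\in\{\frac12,\frac14,\dots\}$ with $2d>\epsilon$. Put

$$\beta=\frac{\epsilon}{2d},\qquad\eta=\frac d4,\qquad b(y)=\max\{\mu_y(J),\eta\}.$$

By continuity there is an event $J_y=\{v>\theta\}\supset J$, possibly with $\theta=-\infty$, such that $\mu_y(J\mid J_y)=b(y)$. Conditioning on $J_y$ will handle the case in which $J$ is rare.

For each labelling $y$ we apply Lemma 4.1 twice.

- Let $\mathcal A(y)$ be the set it counts for the density of $(t,v)$, with $H=J$ and $\alpha=\beta$.
- Let $\mathcal A'(y)$ be the set it counts for that density restricted to $J_y$, with $H=J^c$ and $\alpha=\beta b(y)$.

Both values of $\alpha$ are at least $\epsilon/8$. In the second application $\mu(H^c)+\eta\le2b(y)$, so $b(y)$ cancels. Therefore

$$|\mathcal A(y)|+|\mathcal A'(y)|\le\frac{K\ln(2/\epsilon)}{\epsilon d^2}.\tag{6}$$

*Step 2: crossing the facet.* Suppose $\Delta_i>\epsilon$ at $y$, and the last factor of (5) lies in $(d,2d]$. We claim that $i\in\mathcal A(y)$ or $i\in\mathcal A'(y^i)$.

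The first two factors of (5) both exceed $\beta$. In particular $\nu(I^c)\ge\beta$, which is the condition $e_i\ge\alpha$ for $\mathcal A(y)$. Write $J'=J_{y^i}$ and $b=b(y^i)$. Since $\nu(I^c\cap J')=\nu(I^c\cap J)/b$,

$$\nu(I\mid J')\ge\frac{\nu(I\cap J)}{\nu(I\cap J)+\nu(I^c\cap J)/b}\ge b\,\nu(I\mid J)\ge b\beta .$$

This is the condition $e_i\ge\alpha$ for $\mathcal A'(y^i)$. If $i$ belonged to neither set, we would have

$$\nu(J\mid I)-\eta\ \le\ \varphi_i(J)\ \le\ \varphi_i(J\mid J')\ \le\ b+\eta\ \le\ \nu(J\mid I^c)+2\eta .$$

The last factor of (5) would then be at most $3d/4$, a contradiction.

*Step 3: label noise.* If $\omega(x_i)\ge\rho$, reversing label $i$ changes the probability of a labelling by a factor of at most $1/\rho$. Thus $\Pr(i\in\mathcal A'(y^i))\le\Pr(i\in\mathcal A'(y))/\rho$. Sum over $i$, use (6), and sum over the dyadic values $d>\epsilon/2$:

$$\mathbb E\,\#\{i:\ \omega(x_i)\ge\rho,\ \Delta_i>\epsilon\}\le\frac{K\ln(2/\epsilon)}{\rho\,\epsilon^3}.$$

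Now average over the inputs. By exchangeability,

$$\Pr(\Delta_n>\epsilon)\le\Pr(\omega(x)<\rho)+\frac{K\ln(2/\epsilon)}{\rho\,m\,\epsilon^3}.$$

Integrate over $\epsilon\in(0,1)$, using the trivial bound $1$ for $\epsilon\le(\ln m/(\rho m))^{1/3}$, and take the infimum over $\rho$. ∎

### 4.3 The bound and leave-one-out are both exact

**Theorem 4.3 (Concentration at the leave-one-out error)** *For every log-concave model and every $D$ with $L^*>0$,*

$$\mathbb E_{S}\,\mathbb E_{f\sim Q^S}\big(1-a(f)-\hat Q_{\rm loo}\big)^2\le K\varepsilon_m^2 .$$

*In particular, $\mathbb E(Q_D-\hat Q_{\rm loo})^2\le K\varepsilon_m^2$ and $\mathbb E\,\mathrm{Var}_{f\sim Q^S}\,a(f)\le K\varepsilon_m^2$.*

**Proof** Work under $\Pi_n$ for any $m/2\le n\le m$, and write $a=a(f)$. Ties $f(x)+\xi=0$ have probability zero, and any prediction at $x$ is correct with probability at least $\omega(x)$. So $a\ge L^*$ almost surely. Lemma 3.2 gives $\mathbb E[W_1/a]=\mathbb E[W_2/a^2]=1$, whence

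$$\mathbb E\Big(\frac{W_1}{a}-1\Big)^2=\mathbb E\,\frac{W_1^2-W_2}{a^2}.$$

With $u_{ij}=Z(S)/Z(S\setminus\{z_i,z_j\})$,

$$W_1^2-W_2\le\frac1n+\frac1{n(n-1)}\sum_{i\ne j}|u_iu_j-u_{ij}|.$$

Let $z_j$ play the role of $z'$ in Lemma 4.2, applied to the other $n-1$ examples. Then $u_i=\nu(I\mid J)$, $u_j=\nu(J\mid I)$ and $u_{ij}=\nu(I\mid J)\nu(J)$. Hence $\mathbb E|u_iu_j-u_{ij}|\le K\kappa_m$, and

$$\mathbb E_{\Pi_n}\Big(\frac{W_1}{a}-1\Big)^2\le K\varepsilon_m^2\qquad(m/2\le n\le m).\tag{7}$$

The first claim follows because $a\le1$. The other two are its decomposition, given $S$, into squared bias and variance. ∎

**Theorem 4.4 (Tightness of the bound)** *For every log-concave model, every $D$ with $L^*>0$ and every $1\le k\le m/2$,*

$$\Pr\Big(B_k\le Q_D+\frac{\ln(1/\delta)+2}{k}\Big)\ge1-Kk\,\varepsilon_m .$$

**Proof** A Markov kernel contracts the $L^1$ distance between laws. By Lemma 3.2, the triangle inequality and (7),

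$$\mathbb E_{\Pi_m}\Big|\frac{W_k}{a^k}-1\Big|=\|\Pi_{m-k}\Gamma^k-\Pi_m\|_1\le\sum_{n=m-k+1}^{m}\|\Pi_{n-1}\Gamma-\Pi_n\|_1\le Kk\,\varepsilon_m .$$

Theorem 4.3 also gives $\mathbb E|a-(1-Q_D)|\le K\varepsilon_m$. Outside an event of probability $Kk\varepsilon_m$, we thus have $W_k\ge a^k/2$ and $a\ge1-Q_D-1/k$. Then

$$1-B_k\ge(\delta/2)^{1/k}a\ge1-Q_D-\frac{1+\ln(2/\delta)}k .\qquad∎$$

Taking $k$ to be a small multiple of $1/\varepsilon_m$ gives a gap of order $\varepsilon_m\ln(e/\delta)$ with any prescribed probability below one. If $\omega$ is bounded away from zero, the choice $k=\lceil m^{1/7}\rceil$ requires no knowledge of the noise level and gives $B_k-Q_D\to0$ in probability. (For the lower side, apply Corollary 3.3 with confidence $e^{-\sqrt k}$.) So it suffices to give the prior almost all of the sample, provided the splits are combined.

Leave-one-out also recovers the distribution of the predictive probabilities.

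**Theorem 4.5 (Lipschitz scores)** *For every log-concave model, every $D$ with $L^*>0$ and every 1-Lipschitz $\psi:[0,1]\to\mathbb R$,*

$$\mathbb E\Big(\frac1m\sum_{i=1}^m\psi(u_i)-\mathbb E_{z\sim D}\,\psi(q_S(z))\Big)^2\le K\varepsilon_m^2 .$$

**Proof** We may assume $\psi(0)=0$, so that $|\psi(q)|\le q$. For a sample of any size, denote the leave-one-out average by $\hat\Psi$ and the population average by $\Psi$. Let $V=\hat\Psi-\Psi$. Write $S=(R,z)$, where $R$ has size $m-1$.

We first show that, for $\Phi=\Psi$ and $\Phi=\hat\Psi$,

$$\mathbb E\big[q_R(z)\,|\Phi(S)-\Phi(R)|\big]\le K\kappa_m.\tag{8}$$

For $\Psi$, apply Lemma 4.2 with a fresh $z'$. There $q_R(z)=\nu(I)$ and $q_S(z')-q_R(z')=\nu(J\mid I)-\nu(J)$. For $\hat\Psi$, note that

$$|\hat\Psi(S)-\hat\Psi(R)|\le\frac2m+\frac1{m-1}\sum_{j<m}|u_j(S)-u_j(R)|,$$

and apply Lemma 4.2 with $z'=z_j$. There $q_R(z)=\nu(I\mid J)$ and $u_j(S)-u_j(R)=\nu(J\mid I)-\nu(J)$. By boundedness, (8) also holds for $\Phi=V$ and $\Phi=V\Psi$.

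Exchangeability and (8) give

$$\mathbb E[V\hat\Psi(S)]=\mathbb E[\psi(q_R(z))V(S)]=\mathbb E[V\Psi(R)]+O(\kappa_m).$$

Lemma 3.2, the bound $a\ge L^*$ and (8) give

$$\mathbb E_{\Pi_m}\Big[\frac{W_1}{a}\,V\Psi(S)\Big]=\mathbb E_{(R,f)\sim\Pi_{m-1}}\mathbb E_{z\sim D}\Big[\frac{p_f(z)}{a(f)}\,V\Psi(S)\Big]=\mathbb E[V\Psi(R)]+O(\kappa_m/L^*).$$

Combining these with (7) and the Cauchy–Schwarz inequality,

$$\mathbb E\,V(S)^2\le\mathbb E_{\Pi_m}\Big[\Big(\frac{W_1}a-1\Big)V\Psi(S)\Big]+K\varepsilon_m^2\le K\varepsilon_m\sqrt{\mathbb E\,V(S)^2}+K\varepsilon_m^2 .$$

Solving this quadratic inequality proves the claim. ∎

The theorem also bears on the deterministic majority vote, whose error is usually bounded by $2Q_D$. Take $\psi$ to be a ramp of width $\gamma$ on either side of $1/2$. The error of the vote then lies between the fraction of $u_i$ below $1/2-\gamma$ and the fraction below $1/2+\gamma$, up to terms of root mean square $K\varepsilon_m/\gamma$.

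### 4.4 Model selection

**Corollary 4.6** *Let $L^*>0$. Consider $M$ log-concave models, each trained on all of $S$, with true errors $Q_D^1,\dots,Q_D^M$.*

*(a) The model $\hat\jmath$ with the smallest leave-one-out error satisfies $\mathbb E\big[Q_D^{\hat\jmath}-\min_jQ_D^j\big]\le K\sqrt M\,\varepsilon_m$.*

*(b) For $1\le k\le m/2$, the model $\tilde\jmath$ with the smallest bound $B_k$ satisfies, with probability at least $1-\delta-KMk\varepsilon_m$,*

$$Q_D^{\tilde\jmath}\le\min_jQ_D^j+\frac{\ln(M/\delta)+2}{k}.$$

**Proof** In (a), the excess is at most $2\max_j|Q_D^j-\hat Q^j_{\rm loo}|$. Bound the square of this maximum by the sum of squares and apply Theorem 4.3. For (b), the ordering of the bounds does not depend on $\delta$. Apply Corollary 3.3 and Theorem 4.4 to every model with $\delta/M$ in place of $\delta$. ∎

Thus, with a bounded number of log-concave models, no distribution with $\omega>0$ almost surely separates the two selection methods in the limit, provided $k\to\infty$ and $k\varepsilon_m\to0$.

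Noise alone does not give Theorem 4.3. Let $x$ be uniform on $[0,1]$, let the labels be fair coins, and take $\xi=0$. Give prior mass $2^{-j}$ to the classifier that reads the $j$th binary digit of $x$. Every classifier has error $1/2$. Let $N_0$ be the first index with no training error, and $N_i$ the first that errs only on $z_i$. Since $|N_0-N_i|\to\infty$ in probability, $u_i-\mathbf 1\{N_0<N_i\}\to0$ in probability. By symmetry the rank of $N_0$ among $N_0,\dots,N_m$ is uniform. Hence $\hat Q_{\rm loo}$ is asymptotically uniform on $[0,1]$, although $Q_D=1/2$.

## 5 Conclusions and open problems

For log-concave Bayesian classifiers with noisy labels, three quantities agree asymptotically: the true error of a typical posterior classifier, the leave-one-out estimate, and the learnt-prior PAC-Bayes bound combined over splits. The agreement is uniform over models, including those that interpolate. The examples above show that it can fail for a general prior or a fixed split.

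The theorems concern the Bayesian posterior and do not cover the SVM solution itself. The proof uses label noise to cross a facet, and we do not know whether Gaussian priors allow this assumption to be dropped. We do not claim that the exponent $1/6$ is optimal, the constants are large, and we report no experiments. Finally, $W_k$ involves ratios of orthant probabilities. Corollary 3.3 remains valid with any nonnegative unbiased estimate of $W_k$, and finding an efficient estimate that preserves tightness is a natural next step.
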